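\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{{\mathbb{Q}}}
\def\RR{{\mathbb{R}}}
\def\ZZ{{\mathbb{Z}}}
\def\KK{{\mathbb{K}}}
\def\FF{{\mathbb{F}}}
\def\LL{{\mathbb{L}}}
\def\EE{{\mathbb{E}}}
\def\EF{{\mathrm{EF}}}

\title[Cake cutting: Universality and undecidability]{Cake cutting:\\ Universality and undecidability for connected envy-free divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study envy-free divisions with connected parts in Ch\`eze's model, where the mediator asks Robertson-Webb queries and performs arithmetic operations. We first make Stromquist's impossibility theorem explicit: no algorithm in this model finds such a division for the three densities $3(1-x)^2$, $3(2x-1)^2$ and $3x^2$.

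Our main result is a universality theorem. Every nonempty compact set defined by weak polynomial inequalities is homeomorphic to the set of connected envy-free divisions of some cake, with sufficiently many players and additive, almost uniform valuations. The homeomorphism preserves the field generated by each point over the field of coefficients.

We deduce that there is no effective criterion for the existence of an algorithm. For piecewise homographic distribution functions with coefficients in $\QQ(\pi)$, this question is undecidable. With coefficients in $\QQ$, it is equivalent to Hilbert's tenth problem over $\QQ$. We also show that computing an exact connected envy-free division is FIXP-complete for positive piecewise affine densities, when the number of players is part of the input.
\end{abstract}

\maketitle

\section*{Introduction}

After Abel had shown that the general quintic cannot be solved by radicals, Galois gave a criterion which tells, for each equation, whether it can be. For Diophantine equations the story ended differently: Matiyasevich proved that no algorithm recognizes those which have a solution. In \cite{Cheze}, Ch\`eze used Galois theory to give explicit cakes which cannot be fairly divided by an algebraic mediator. It is then natural to ask for a criterion. In this article we show that, for envy-free divisions with connected parts, the situation is that of Diophantine equations.

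The cake is the interval $[0,1]$. A \emph{profile} $\mu=(\mu_1,\ldots,\mu_n)$ consists of one non-atomic probability measure for each player. We always suppose that the distribution functions $f_i(x)=\mu_i([0,x])$ are strictly increasing. A division gives a part $X_i$ to the $i$-th player. It is \emph{simple} if all the parts are intervals, and \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$. We denote by
$$\EF(\mu)\subset[0,1]^{n-1}$$
the set of cutpoints $x_1\leq\cdots\leq x_{n-1}$ of the simple envy-free divisions. This compact set is never empty \cite{Strom80}.

In the Robertson-Webb model \cite{RW,WS}, a mediator learns about the profile by asking the players to evaluate an interval or to cut an interval of a given value. Stromquist \cite{Strom08} proved that for $n\geq3$ no finite algorithm finds a simple envy-free division for all profiles. The bad profile in his proof is built from the algorithm. This cannot be avoided, because a mediator with unlimited power can know in advance the solution for any given profile. For polynomial densities of bounded degree such a mediator always succeeds, by interpolation \cite{Branzei}.

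In the Blum-Shub-Smale-Robertson-Webb (BSSRW) model of \cite{Cheze}, the mediator is restricted to rational constants, arithmetic operations and comparisons. A single profile can now defeat all algorithms. Such profiles are given in \cite{Cheze} for simple equitable divisions and for the maximization of the social welfare, but not for Stromquist's theorem. We say that a profile is \emph{solvable} if some BSSRW algorithm returns a simple envy-free division for it. Our first result gives an example with the smallest possible number of players and the smallest possible degree.

\begin{Thm}\label{thm:explicit}
Consider the profile
$$f_1(x)=1-(1-x)^p,\qquad f_2(x)=\frac{1+(2x-1)^p}{2},\qquad f_3(x)=x^p.$$
For $p=3$ it is not solvable. For $p=5$ it is not solvable even if the mediator can extract real radicals.

On the other hand, for any number of players, every profile whose densities are polynomials of degree at most one is solvable.
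\end{Thm}

As in \cite{Cheze}, the proof finds a polynomial equation in one variable satisfied by a cutpoint. But envy-freeness is defined by inequalities, and in general there is no such equation. We must therefore understand which sets $\EF(\mu)$ can be.

Let $\FF$ be a subfield of $\RR$. A continuous function is \emph{piecewise homographic over $\FF$} if it has finitely many breakpoints, all in $\FF$, and is given between them by formulas $(ax+b)/(cx+d)$ with $a,b,c,d\in\FF$. It is \emph{piecewise quadratic over $\FF$} if the formulas are $ax^2+bx+c$. We call a profile \emph{homographic} or \emph{quadratic} over $\FF$ when all its distribution functions have the corresponding type. The queries are very weak for these two types. In the first case their answers are rational functions of their arguments, and in the second case they involve only square roots. Nevertheless, the fair divisions are as complicated as possible.

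\begin{Thm}\label{thm:univ}
Let $\FF$ be a subfield of $\RR$ and let $\varepsilon>0$. Let $Z\subset[0,1]^r$ be nonempty, and suppose that $Z$ is a finite union of sets $\{P_1\geq0,\ldots,P_s\geq0\}$, where the $P_j$ are polynomials over $\FF$. Then there exist an integer $n$ and a homographic profile $\mu$ over $\FF$ with $n$ players such that:
\begin{enumerate}
\item all the densities take their values in $[1-\varepsilon,1+\varepsilon]$;
\item an affine map with rational coefficients induces a homeomorphism from $\EF(\mu)$ onto $Z$;
\item if $x\in\EF(\mu)$ corresponds to $z\in Z$, then $\FF(x)=\FF(z)$.
\end{enumerate}
There also exists a quadratic profile over $\FF$ with these properties.
\end{Thm}

The theorem describes all the simple envy-free divisions, in all the orders of the players. For example, every real number field is generated by the cutpoints of a rational profile for which $\EF(\mu)$ is a single point, see Corollary~\ref{cor:numbers}.

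We can now answer the initial question. For a field $\LL$, \emph{Hilbert's tenth problem over $\LL$} asks whether a given polynomial with integer coefficients, in several variables, has a zero with coordinates in $\LL$. We denote by $\EE$ the field of real numbers constructible with compass and straightedge. Two problems are \emph{equivalent} if each has a computable many-one reduction to the other.

\begin{Thm}\label{thm:undec}
Consider the problem of deciding whether a profile, given by formulas, is solvable.
\begin{enumerate}
\item For homographic profiles over $\QQ(\pi)$, it is undecidable. This already holds for a certain fixed number of players.
\item For homographic profiles over $\QQ$, it is equivalent to Hilbert's tenth problem over $\QQ$.
\item For quadratic profiles over $\QQ$, it is equivalent to Hilbert's tenth problem over $\EE$.
\end{enumerate}
\end{Thm}

The transcendental coefficient is essential in our proof of the first item. In the other two items, where the number of players is part of the input, we prove only the equivalences.

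Our construction also has a consequence outside the BSSRW model. The class FIXP of Etessami and Yannakakis \cite{EY} measures the complexity of computing exact fixed points of algebraic maps.

\begin{Thm}\label{thm:fixp}
The problem of computing a point of $\EF(\mu)$, given a quadratic profile $\mu$ over $\QQ$ with any number of players, is FIXP-complete. This remains true if all the densities take their values in $[1/2,3/2]$.
\end{Thm}

Let us compare these results with earlier work. For rational piecewise constant densities, $\EF(\mu)$ is a finite union of rational polytopes, so it has a rational point, see Goldberg, Hollender and Suksompong \cite{GHS}. Piecewise affine densities are thus the first piecewise polynomial case where algebraic difficulties can appear. Filos-Ratsikas, Hansen, H{\o}gh and Hollender \cite{FHHH} proved FIXP-completeness for general valuations, which need not be additive and may depend on the whole division. We use their membership theorem; the new part of Theorem~\ref{thm:fixp} is the hardness for measures. For approximate envy-freeness, Hollender and Rubinstein \cite{HR} gave an efficient algorithm for four players with monotone valuations, and Mackenzie and Suzuki \cite{MS} recently proved a polynomial query lower bound for seven or more additive players. Their hard profiles can be taken with piecewise constant densities, and the obstruction is a lack of information. Here the obstruction remains when the mediator knows the profile.

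Universality theorems go back to Mn\"ev \cite{Mnev}. For Nash equilibria, results in the spirit of Theorem~\ref{thm:univ} are due to Bubelis \cite{Bubelis} and Datta \cite{Datta}. In fair division, Deligkas, Fearnley, Melissourgos and Spirakis \cite{DFMS} have simulated arithmetic circuits by cutpoints for the consensus halving problem, where each player imposes an equation. In our problem a player imposes only inequalities, and the assignment of the parts is free. The main step of this article, Proposition~\ref{prop:cake}, overcomes these two difficulties. Like the rigid measure systems of \cite{Strom08}, it uses cycles of indifferences. The new point is that our cycles remain exactly balanced when the cutpoints move.

\section{The BSSRW model}

We recall the model of \cite{Cheze}. The query $eval_i(x,y)$ returns $f_i(y)-f_i(x)$, and the query $cut_i(x,a)$ returns the point $y$ such that $f_i(y)-f_i(x)=a$. The mediator starts from the rational numbers, applies $+,-,\times,\div$ to the numbers already obtained, and branches on exact comparisons. The arguments of the queries and the final cutpoints must be obtained in this way. The number of steps must be finite, but no bound is imposed.

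\subsection*{Notations and elementary results}

We denote by $\KK(\mu)$ the smallest subfield $\KK$ of $\RR$ such that $\KK\cap[0,1]$ is stable under all the maps $f_i$ and $f_i^{-1}$.

\begin{Lem}\label{lem:solvable}
A profile $\mu$ is solvable if and only if $\EF(\mu)$ has a point with coordinates in $\KK(\mu)$.
\end{Lem}

\begin{proof}
By induction, all the numbers handled by an algorithm belong to $\KK(\mu)$. Conversely, set $S_0=\{0,1\}$. Let $S_{j+1}$ consist of $S_j$, of the sums, differences, products and quotients of two of its elements, and of the numbers $f_i(s)$ and $f_i^{-1}(s)$ for $s\in S_j\cap[0,1]$. The mediator can compute these finite sets, and their union is $\KK(\mu)$. At stage $j$ the mediator tests all the simple divisions with cutpoints in $S_j$, and stops if one of them is envy-free.
\end{proof}

\begin{Lem}\label{lem:fields}
If $\mu$ is homographic over $\FF$, then $\KK(\mu)\subset\FF$. If $\mu$ is quadratic over $\QQ$, then $\mu$ is solvable if and only if $\EF(\mu)$ has a point with coordinates in $\EE$.
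\end{Lem}

\begin{proof}
The inverse of a homography over $\FF$ is a homography over $\FF$. This gives the first claim.

In the quadratic case we have $\KK(\mu)\subset\EE$. Suppose that some $f_i$ is equal to $a(x-b)^2+c$ on an open interval, with $a\neq0$. For every $w>0$ in $\KK(\mu)$ there is a rational $s\neq0$ such that $b+s\sqrt w$ lies in this interval. This point is $f_i^{-1}(as^2w+c)$, so $\sqrt w\in\KK(\mu)$. Thus $\KK(\mu)=\EE$, and Lemma~\ref{lem:solvable} applies. In the remaining case all the $f_i$ are piecewise affine. Then $\EF(\mu)$ is a nonempty finite union of rational polytopes, and both conditions hold.
\end{proof}

For $a\leq b$ we set $\langle t\rangle_a^b=\min(b,\max(a,t))$.

\section{Impossible envy-free divisions for three players}

\subsection{The fair division is unique}

\begin{Lem}\label{lem:unique}
For the profile of Theorem~\ref{thm:explicit} with $p\geq3$ odd, we have $\EF(\mu)=\{(t,1-t)\}$, where $t\in(0,1)$ satisfies
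\begin{equation}\label{eq:t}
2(1-t)^p=1+t^p.
\end{equation}
\end{Lem}

\begin{proof}
On $[0,1]$, set
$$\psi(z)=1-\Big(\frac{1+z^p}{2}\Big)^{1/p}.$$
This function is decreasing, and $|\psi'|\leq1/2$ because $z^p\leq(1+z^p)/2$. It has a unique fixed point $t$, which lies in $(0,1)$ and satisfies \eqref{eq:t}.

Consider an envy-free division with parts $[0,x]$, $[x,1-z]$ and $[1-z,1]$. Each player gets a value at least $1/3$, so no part is reduced to a point. The ratio $f_3'/f_1'$ is strictly increasing, and $\mu_3(X_3)/\mu_1(X_3)\geq\mu_3(X_1)/\mu_1(X_1)$. Hence $X_1$ is on the left of $X_3$. Moreover, a direct computation shows that:
\begin{itemize}
\item $\mu_1(\text{left})-\mu_1(\text{middle})$ has the sign of $x-\psi(z)$;
\item $\mu_3(\text{right})-\mu_3(\text{middle})$ has the sign of $z-\psi(x)$;
\item $\mu_2(\text{left})-\mu_2(\text{right})$ has the sign of $x-z$.
\end{itemize}

Suppose that the order of the players is $(1,2,3)$. Then $x,z\leq1/2$, since otherwise the second player would value a side part more than $1/2$. From $x\geq\psi(z)$ we get
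$$(1-2x)^p\leq(1-x)^{2p}\leq\Big(\frac{1+z^p}{2}\Big)^2\leq\Big(\frac9{16}\Big)^2<\frac13.$$
In the same way $(1-2z)^p<1/3$. But $\mu_2(X_2)$ is the mean of these two numbers, so this order is impossible.

Suppose that the order is $(2,1,3)$. Then $\psi(x)\leq z\leq x\leq\psi(z)$, and hence $z\leq t\leq x$. It follows that
$$x-t\leq\psi(z)-\psi(t)\leq\frac{t-z}{2},\qquad t-z\leq\psi(t)-\psi(x)\leq\frac{x-t}{2}.$$
Therefore $x=z=t$. The order $(1,3,2)$ is the mirror image of this one. As $\EF(\mu)$ is not empty, the lemma is proved.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}[The case $p=3$]
Let $\KK_j$ be the field generated by the first $j$ answers, with $\KK_0=\QQ$. Either $\KK_j=\KK_{j-1}$, or $\KK_j=\KK_{j-1}(\sqrt[3]{a})$ is an extension of degree $3$, with $a\in\KK_{j-1}$. In particular, all these fields are real and have odd degree over $\QQ$.

By \eqref{eq:t}, the number $v=1/t-2$ is a root of $T^3-6T-7$. This polynomial has no rational root. Its discriminant is $-27\cdot17$, so $v$ is its only real root. Suppose that an algorithm succeeds, and let $j$ be the first index such that $v\in\KK_j$. Then $T^3-6T-7$ is irreducible over $\KK_{j-1}$, and $\KK_{j-1}(v)=\KK_{j-1}(\sqrt[3]a)$. The discriminants of the minimal polynomials of two generators of an extension differ by a square factor. As $T^3-a$ has discriminant $-27a^2$, the number $17$ is a square in $\KK_{j-1}$. This is impossible in a field of odd degree.
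\end{proof}

\begin{proof}[The case $p=5$]
All the numbers obtained by the mediator are expressible by radicals over $\QQ$. By \eqref{eq:t}, the number $1/t-1$ is a root of
$$g(T)=T^5-5T^4-10T^3-10T^2-5T-2.$$
We have $g\equiv(T-2)^5$ modulo $5$ and $g(2)=-180$. Thus $g(T+2)$ is an Eisenstein polynomial, and $g$ is irreducible. Modulo $7$ we have
$$g\equiv(T-3)(T-4)(T^3+2T^2-T+1),$$
and the last factor has no root. By Dedekind's theorem the Galois group of $g$ contains a $3$-cycle. A transitive subgroup of $\mathcal S_5$ with a $3$-cycle contains $\mathcal A_5$. Hence no root of $g$ is expressible by radicals.
\end{proof}

\begin{proof}[Densities of degree at most one]
We use a variant of the ripple divisions of Barman and Rathi \cite{BR}. For $s\in[-2,2]$, let $\nu_s$ be the measure with density $1+s(x-1/2)$. We can suppose that $\mu_i=\nu_{s_i}$ with $s_1\leq\cdots\leq s_n$. If $X_1,\ldots,X_n$ are consecutive intervals of positive length, then $r_j(s)=\nu_s(X_{j+1})/\nu_s(X_j)$ is strictly increasing in $s$. Thus the conditions
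\begin{equation}\label{eq:ripple}
r_j(s_j)\leq1\leq r_j(s_{j+1}),\qquad 1\leq j<n,
\end{equation}
give $r_j(s_i)\geq1$ for $j<i$ and $r_j(s_i)\leq1$ for $j\geq i$. They imply that the division is envy-free.

There is a division such that $r_j\big((s_j+s_{j+1})/2\big)=1$ for all $j$. Indeed, choose the right end $x_1$ of $X_1$, and define the right ends $x_2,\ldots,x_n$ successively by these equations, taking the value $1$ when there is not enough cake. These points depend continuously on $x_1$, and $x_n$ tends to $0$ with $x_1$. Take the smallest $x_1$ for which $x_n=1$. The required equalities of measures hold for all smaller values of $x_1$, hence also for this one.

For this division, \eqref{eq:ripple} holds with strict inequalities whenever $s_j<s_{j+1}$. Move the corresponding cutpoints to nearby rational numbers. Between two of them all the players are identical, and we share the interval equally among them. The conditions \eqref{eq:ripple} still hold, and the new cutpoints lie in $\KK(\mu)$. We conclude by Lemma~\ref{lem:solvable}.
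\end{proof}

\section{Universality of envy-free divisions}

In this section we fix the field $\FF$, one of the two types (homographic or quadratic), and a rational number $\eta\in(0,1/2]$.

A \emph{network} consists of a matrix $A\in\ZZ^{m\times m}$ and of bounded $\eta$-Lipschitz functions $\varphi_1,\ldots,\varphi_m:\RR\to\RR$ such that each function $y\mapsto y+\varphi_b(y)$ has the chosen type over $\FF$. A \emph{state} of the network is a solution $y\in\RR^m$ of
$$y_a=\sum_{b=1}^mA_{ab}\,\varphi_b(y_b),\qquad 1\leq a\leq m.$$
We first realize the states of a network as envy-free divisions. Then we show that networks can express polynomial conditions.

\subsection{From networks to cakes}

\begin{Prop}\label{prop:cake}
Given a network, set
$$q=2\max_{a,b}|A_{ab}|+2,\qquad M=2qm,\qquad n=(m+1)M.$$
There exist a rational $\sigma>0$ and a profile $\mu$ of the chosen type over $\FF$, with $n$ players and densities in $[1-2\eta,1+2\eta]$, such that
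$$x\longmapsto y=\Big(\frac{nx_{aM}-aM}{\sigma}\Big)_{1\leq a\leq m}$$
is a bijection from $\EF(\mu)$ onto the set of states. Each $x_j$ is an affine function of $\varphi_1(y_1),\ldots,\varphi_m(y_m)$ with rational coefficients.
\end{Prop}

The idea is the following. We color the parts with colors $0,\ldots,m$, and envy-freeness forces parts of the same color to have the same length. For each $b\geq1$, two special players have a modified density near the cutpoint $x_{bM}$. They force the difference between the lengths of colors $b$ and $0$ to be a prescribed function of this cutpoint. Finally, the position of a cutpoint is the sum of the lengths on its left, and this performs the multiplication by $A$.

\begin{proof}
We work with the cake $[0,n]$, and we call $[j-1,j]$ the \emph{cell} $j$.

\medskip
\emph{Step 1: the colors.}
Group the cells into $m+1$ consecutive blocks of $M$ cells. Set $A_{0,b}=A_{m+1,b}=0$. For $1\leq b\leq m$, we give the color $b$ to
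$$q+A_{ab}-A_{a-1,b}$$
cells of the block $a$. This number lies between $2$ and $2q-2$. At least $2m$ cells remain in each block, and they get the color $0$. Thus, for $1\leq a\leq m+1$,
\begin{equation}\label{eq:count}
\text{the first $a$ blocks contain $aq+A_{ab}$ cells of color $b\geq1$.}
\end{equation}
For $1\leq b\leq m$, set $L_b=bM$ and $R_b=bM+1$. We arrange the colors inside the blocks so that $L_b$ has color $0$ and $R_b$ has color $b$. These $2m$ cells are \emph{special}, and the others are \emph{ordinary}. Each color has strictly more ordinary cells than special cells.

\medskip
\emph{Step 2: the players.}
There is one player for each cell, and we give them the same name. Each player \emph{likes} certain cells:
\begin{itemize}
\item an ordinary player of color $b\geq0$ likes all the cells of color $b$;
\item the player $L_b$ likes the cell $L_b$ and the ordinary cells of color $b$;
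\item the player $R_b$ likes the cell $R_b$ and the ordinary cells of color $0$.
\end{itemize}
Set $\chi_{ij}=1$ if the player $i$ likes the cell $j$, and $\chi_{ij}=0$ otherwise. Note that $\chi_{ii}=1$. Let
$$\beta=\frac{\eta}{32n^2},\qquad\rho=\frac{\beta}{5n},$$
and choose a rational $\sigma>0$ such that $\sigma|\varphi_b|\leq\rho$ for all $b$. For $0\leq j\leq n$, we define $G_i$ on the \emph{window} $[j-\frac14,j+\frac14]\cap[0,n]$ by
$$G_i(\xi)=\xi+\beta\sum_{l\leq j}\chi_{il}+
\begin{cases}
\sigma\varphi_b\big((\xi-bM)/\sigma\big)&\text{if $i\in\{L_b,R_b\}$ and $j=bM$,}\\
0&\text{otherwise.}
\end{cases}$$
Between two consecutive windows we interpolate affinely. The function $G_i$ has the chosen type over $\FF$. Its slopes differ from $1$ by at most $\eta$ on the windows, and by at most $2(\beta+\rho)\leq\eta$ between them. Furthermore $G_i(0)=0$, and $G_i(n)$ is a rational number in $[n,n(1+\beta)]$. Hence the functions
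$$f_i(x)=G_i(nx)/G_i(n)$$
define a profile of the chosen type, with densities in $[1-2\eta,1+2\eta]$. Normalization does not affect envy, so we continue with the $G_i$.

Consider cutpoints $0=\xi_0\leq\cdots\leq\xi_n=n$. The \emph{part} $j$ is $[\xi_{j-1},\xi_j]$, and $\ell_j$ is its length. We transfer to the part $j$ the vocabulary introduced for the cell $j$. Set
$$y_b=(\xi_{bM}-bM)/\sigma,\qquad d_b=\sigma\varphi_b(y_b),\qquad d_0=0.$$
If every $\xi_j$ lies in the window around $j$, then the value of the part $j$ for the player $i$ is
\begin{equation}\label{eq:value}
V_{ij}=\ell_j+\beta\chi_{ij}+e_{ij}.
\end{equation}
Here $e_{i,L_b}=d_b$ and $e_{i,R_b}=-d_b$ for $i\in\{L_b,R_b\}$, and all the other $e_{ij}$ are zero. In particular $|e_{ij}|\leq\rho$.

\medskip
\emph{Step 3: in an envy-free division, every player likes the part received.}
We have $|G_i(\xi)-\xi|\leq2n\beta$ everywhere. So the value of an interval differs from its length by at most $4n\beta$. As the owner of the part $j$ is not envious, $\ell_j\geq\ell_l-8n\beta$ for all $j,l$. The mean length is $1$, and thus
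$$|\ell_j-1|\leq8n\beta,\qquad|\xi_j-j|\leq8n^2\beta\leq1/4.$$
Therefore \eqref{eq:value} applies.

Let $\tau(i)$ be the part of the player $i$. As is usual in rent division, we add the inequalities $V_{i,\tau(i)}\geq V_{ii}$. The lengths cancel, and we get
$$\beta\sum_i(1-\chi_{i,\tau(i)})\leq2n\rho<\beta.$$
Hence $\chi_{i,\tau(i)}=1$ for all $i$.

\medskip
\emph{Step 4: the lengths in an envy-free division.}
The owner of an ordinary part of color $b\geq0$ likes all the ordinary parts of this color, and values each of them at its length plus $\beta$. So they have a common length $u_b$. There are more ordinary players of color $b$ than special parts of color $b$. Thus one of these players owns an ordinary part. This player does not envy the special parts of the same color, and we obtain
\begin{equation}\label{eq:upper}
\ell_{L_b}\leq u_0,\qquad\ell_{R_b}\leq u_b,\qquad 1\leq b\leq m.
\end{equation}

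Fix $b\geq1$. The ordinary players of color $b$ own all the parts of color $b$ except one. The remaining part belongs to the player $R_b$ or to the player $L_b$. There are two cases.

First, suppose that it belongs to the player $R_b$. It is then the part $R_b$, and the player $L_b$ must own the part $L_b$. These two players are not envious, so $\ell_{L_b}+d_b\geq u_b$ and $\ell_{R_b}-d_b\geq u_0$. With \eqref{eq:upper} this gives
$$u_b\leq\ell_{L_b}+d_b\leq u_0+d_b\leq\ell_{R_b}\leq u_b.$$

Second, suppose that it belongs to the player $L_b$. This player then owns an ordinary part of color $b$, and the player $R_b$ owns an ordinary part of color $0$. The parts $L_b$ and $R_b$ belong to ordinary players of colors $0$ and $b$ respectively. As the latter are not envious, \eqref{eq:upper} becomes $\ell_{L_b}=u_0$ and $\ell_{R_b}=u_b$. As the two special players are not envious, $u_b\geq u_0+d_b$ and $u_0\geq u_b-d_b$.

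In both cases $\ell_{L_b}=u_0$ and $\ell_{R_b}=u_b=u_0+d_b$. Thus every part of color $b$ has length $u_0+d_b$. By \eqref{eq:count},
$$\xi_{aM}=a\Big(Mu_0+q\sum_{b=1}^md_b\Big)+\sum_{b=1}^mA_{ab}d_b,\qquad1\leq a\leq m+1.$$
For $a=m+1$, this says that the expression in parentheses equals $M$. Consequently
\begin{equation}\label{eq:lengths}
\ell_j=1+d_b-\frac1{2m}\sum_{c=1}^md_c\quad\text{for every part $j$ of color $b$,}
\end{equation}
and
\begin{equation}\label{eq:cuts}
\xi_{aM}-aM=\sum_{b=1}^mA_{ab}d_b,\qquad 1\leq a\leq m.
\end{equation}
After division by $\sigma$, \eqref{eq:cuts} says that $y$ is a state. By \eqref{eq:lengths}, this state determines all the cutpoints, and they have the announced form.

\medskip
\emph{Step 5: every state occurs.}
Let $y$ be a state. Set $d_b=\sigma\varphi_b(y_b)$ and $d_0=0$, and define the lengths by \eqref{eq:lengths}. By \eqref{eq:count}, their sum is $n$ and \eqref{eq:cuts} holds. Thus $\xi_{aM}=aM+\sigma y_a$. Moreover $|\ell_j-1|\leq2\rho$, so the cutpoints lie in their windows and \eqref{eq:value} applies.

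Give the part $i$ to the player $i$. An ordinary player of color $b$ values all the liked parts at $u_b+\beta$, where $u_b=u_0+d_b$ is the length of the parts of color $b$. The player $L_b$ values all the liked parts at $u_b+\beta$, and the player $R_b$ values all the liked parts at $u_0+\beta$. These values are at least $1-2\rho+\beta$. A part which is not liked is worth at most $1+3\rho$. Since $\beta\geq5\rho$, the division is envy-free.
\end{proof}

\subsection{From programs to networks}

A \emph{program} over $\FF$ starts from inputs $z_1,\ldots,z_r$. Each of its steps is a constant of $\FF$, or the sum, difference, product or maximum of two earlier values. Minima can also be computed in this way.

\begin{Lem}\label{lem:program}
Let $\Phi:[0,1]^r\to[0,1]^r$ be computed by a program of length $N$ (inputs included), all of whose values are bounded in absolute value by an integer $B\geq1$ on $[0,1]^r$. Then there is a network such that $y\mapsto(y_1,\ldots,y_r)$ is a bijection from its states onto the fixed points of $\Phi$. In every state, all the $\varphi_b(y_b)$ belong to $\FF(y_1,\ldots,y_r)$.

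Furthermore $m=O(N)$ and $|A_{ab}|=O(B^2/\eta^3)$. For a given $B$, the matrix $A$ does not depend on the values of the constants of the program.
\end{Lem}

\begin{proof}
Set $\kappa=\eta/4$. On $[-\kappa,\kappa]$, let
$$\omega(t)=t^2\ \text{ in the quadratic case},\qquad\omega(t)=\frac{t^2}{1-t}\ \text{ in the homographic case},$$
and extend $\omega$ continuously by constants. This function is bounded and $\eta$-Lipschitz. Since $t+t^2/(1-t)=t/(1-t)$, the function $t+\omega(t)$ has the chosen type in both cases.

We rewrite the program so that each step applies a function of one variable to an integer combination of earlier values, this function being either $\omega$ or piecewise affine over $\FF$. This is clear for constants, sums and differences. For the other operations we use
$$\max(u,v)=u+\max(v-u,0),\qquad uv=\frac{(u+v)^2-(u-v)^2}{4}.$$
It remains to square a number $s$ with $|s|\leq2B$. Set $t=\kappa s/(2B)$, so that $s^2=(2B/\kappa)^2t^2$. In the quadratic case $t^2=\omega(t)$. In the homographic case we compute
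$$w=\frac{\omega(t)+\omega(-t)}{2}=\frac{t^2}{1-t^2}\in[0,\kappa],\qquad w-\omega(-w)=\frac{w}{1+w}=t^2.$$
The new program has length $m=O(N)$. Its integer coefficients are bounded by an absolute constant, and its slopes are bounded by $(2B/\kappa)^2$. For inputs in $[0,1]^r$ all the arguments stay in $[-4B^2,4B^2]$, and we make the piecewise affine functions constant on each side of this interval.

For $a>r$, let $\varphi_a$ be the function used at step $a$, and let the row $a$ of $A$ be the corresponding integer combination. For $a\leq r$, set $\varphi_a(y)=\langle y\rangle_0^1$, and let the row $a$ of $A$ select the step which gives the output $\Phi_a$.

If $y$ is a state, then $z=(\varphi_a(y_a))_{a\leq r}$ lies in $[0,1]^r$. By induction on $a>r$, the numbers $y_a$ and $\varphi_a(y_a)$ are the argument and the value of step $a$ on the input $z$. In particular they belong to $\FF(z)$. The first $r$ equations read $y_a=\Phi_a(z)$. As this number lies in $[0,1]$, we get $z_a=y_a$ and $z=\Phi(z)$. Conversely, running the program on a fixed point gives a state.

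Finally, we must make the functions $\eta$-Lipschitz. Set $Q=\lceil(2B/\kappa)^2/\eta\rceil$. We divide each piecewise affine $\varphi_b$ by $Q$, and we multiply the column $b$ of $A$ by $Q$. The states do not change.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

It is classical that every nonempty closed subset of a ball is a set of fixed points: one pushes all the other points towards a chosen point of the subset, see \cite{Robbins}. We have to do this over $\FF$, although $Z$ may have no point with coordinates in $\FF$.

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
To each set $\{P_1\geq0,\ldots,P_s\geq0\}$ in the description of $Z$ we associate the function $\sum_j\max(0,-P_j)$. Let $g$ be the minimum of these functions. It is computed by a program over $\FF$, it is nonnegative, and it vanishes exactly on $Z$.

By the Tarski-Seidenberg principle, $Z$ contains a point $z^*$ whose coordinates are algebraic over $\FF$. Let $p_a$ be the minimal polynomial of $z_a^*$ over $\FF$. Choose rational numbers $s_a<z^*_a<s'_a$ such that $p_a$ has no other root in $[s_a,s'_a]$. The root $z_a^*$ is simple. So, for a suitable sign, the function
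$$h_a(t)=\pm p_a\big(\langle t\rangle_{s_a}^{s'_a}\big)$$
has the sign of $z^*_a-t$ for every real $t$. The map $\Phi$ defined by
\begin{equation}\label{eq:Phi}
\Phi_a(z)=\big\langle z_a+g(z)h_a(z_a)\big\rangle_0^1,\qquad1\leq a\leq r,
\end{equation}
is computed by a program over $\FF$, and it fixes every point of $Z$. If $z\in[0,1]^r\setminus Z$, then $g(z)>0$ and $z_a\neq z^*_a$ for some $a$. For this index, $\Phi_a(z)-z_a$ has the sign of $z^*_a-z_a$. Thus $Z$ is exactly the set of fixed points of $\Phi$.

We apply Lemma~\ref{lem:program} and Proposition~\ref{prop:cake} with $2\eta\leq\varepsilon$. We get a profile and a rational affine map which induces a bijection $x\mapsto z$ from $\EF(\mu)$ onto $Z$. It is a homeomorphism by compactness. Clearly $\FF(z)\subset\FF(x)$. Conversely, the $x_j$ are rational affine functions of the $\varphi_b(y_b)$, which belong to $\FF(z)$.
\end{proof}

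\begin{Cor}\label{cor:numbers}
For every real algebraic number $\alpha$ and for each of the two types, there is a profile over $\QQ$ such that $\EF(\mu)$ is a single point $x$, with $\QQ(x)=\QQ(\alpha)$.
\end{Cor}

\begin{proof}
After adding an integer we have $\alpha\in[0,1]$. The set $Z=\{\alpha\}$ is defined by the vanishing of the minimal polynomial of $\alpha$ and by a closed rational interval. We apply Theorem~\ref{thm:univ}.
\end{proof}

\begin{Rem}
Give the mediator additional operations, and suppose that they preserve a subfield $\LL$ of $\RR$. For a homographic profile over $\QQ$, the queries also preserve $\LL$. By Corollary~\ref{cor:numbers}, this mediator fails on some such profile unless $\LL$ contains all the real algebraic numbers. For example, real radicals together with the real roots of all polynomials of degree at most $D$ are never sufficient, whatever the value of $D$.
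\end{Rem}

\section{Impossibility to decide whether an algorithm exists}

The set $\EF(\mu)$ is compact and nonempty, whereas the set of real zeros of a polynomial may be unbounded or empty. The duplication of the cube removes both difficulties.

\begin{Lem}\label{lem:compact}
Let $P\in\FF[X_1,\ldots,X_r]$ have degree at most $D$. Let $Z_P$ be the set of points $(s,t,u,v)\in[0,1]\times[0,1]\times[0,1]^r\times[0,1]^r$ such that
$$s^{D+1}P\Big(\frac{u-v}{s}\Big)=0,\qquad-s\leq2t^3-1\leq s,$$
where the first expression is expanded as a polynomial. Then $Z_P$ contains $z^*=(0,2^{-1/3},0,0)$. If $\LL$ is a field with $\FF\subset\LL\subset\RR$ and $\sqrt[3]2\notin\LL$, then $Z_P$ has a point with coordinates in $\LL$ if and only if $P$ has a zero in $\LL^r$.
\end{Lem}

\begin{proof}
The first polynomial is divisible by $s$, so $z^*\in Z_P$. At a point with coordinates in $\LL$ we have $2t^3\neq1$. Hence $s>0$, and $(u-v)/s$ is a zero of $P$. Conversely, let $w\in\LL^r$ be a zero of $P$. Take a small rational $s>0$, set $u_j=s\max(w_j,0)$ and $v_j=s\max(-w_j,0)$, and take a rational $t$ close enough to $2^{-1/3}$.
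\end{proof}

The fields $\QQ$, $\EE$ and $\QQ(\pi)$ do not contain $\sqrt[3]2$. For the last one we also need the following known result.

\begin{Prop}[Denef \cite{Denef}, Matiyasevich \cite{Mat}]\label{prop:denef}
There is a polynomial $P(Y,X_1,\ldots,X_r)$ with coefficients in $\ZZ[T]$ such that the set of positive integers $e$ for which $P(e,X_1,\ldots,X_r)$ has a zero in $\QQ(T)^r$ is undecidable.
\end{Prop}

\begin{proof}
In his proof that Diophantine equations over $\QQ(T)$ are undecidable, Denef constructs two subsets $I,J$ of $\QQ(T)$, which are Diophantine with coefficients in $\ZZ[T]$, with the following property. A polynomial $H$ with integer coefficients has an integer zero if and only if $H(w_1,\ldots,w_s)\in J$ for some $w_1,\ldots,w_s\in I$. By Matiyasevich's theorem, there is a polynomial $H(Y,W_1,\ldots,W_s)$ such that the existence of an integer zero of $H(e,\cdot)$ is an undecidable property of $e$. We apply Denef's result to $H(e,\cdot)$, and we combine the resulting equations by a sum of squares.
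\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We begin with the second and third items. Set $\LL=\QQ$ in the homographic case and $\LL=\EE$ in the quadratic case. By Lemmas~\ref{lem:solvable} and~\ref{lem:fields}, a profile over $\QQ$ is solvable if and only if $\EF(\mu)$ has a point with coordinates in $\LL$.

Given a polynomial $P$ with integer coefficients, we apply Theorem~\ref{thm:univ} to $Z_P$, using the point $z^*$ of Lemma~\ref{lem:compact}. All the steps of the construction are effective. The resulting profile is solvable if and only if $P$ has a zero in $\LL^r$.

Conversely, suppose that a profile is given. Choose an order of the players and, for each cutpoint, a closed interval between two consecutive breakpoints. After clearing the denominators, whose signs are known, envy-freeness becomes a system of weak polynomial inequalities over $\QQ$. There are finitely many choices. In both fields $\LL$, an element is nonnegative if and only if it is a sum of four squares. So we can replace the inequalities by equations with new unknowns. We express conjunctions by sums of squares and disjunctions by products. This gives one polynomial, which has a zero with coordinates in $\LL$ if and only if the profile is solvable.

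Now we prove the first item. As $\pi$ is transcendental, we can identify $\QQ(T)$ with $\QQ(\pi)$. Let $P$ be given by Proposition~\ref{prop:denef}, let $d$ be its degree in $Y$, and set
$$P_\theta(X)=\theta^dP(1/\theta,X).$$
This is a polynomial in $\theta$ and $X$. For all $\theta=1/e$ we define $Z_{P_\theta}$ with the same $D$, and we use the same point $z^*$. The corresponding maps \eqref{eq:Phi} are then computed by a single program over $\QQ(\pi)$, in which only the constant $\theta$ varies. We add to this program an unused step, equal to the constant $\pi$. Since $\theta\in[0,1]$, one bound $B$ is valid for all $e$. Lemma~\ref{lem:program} and Proposition~\ref{prop:cake} give homographic profiles $\mu^{(e)}$ over $\QQ(\pi)$. They are computable from $e$, and their number of players does not depend on $e$.

By Lemma~\ref{lem:fields}, $\KK(\mu^{(e)})\subset\QQ(\pi)$. Let $b$ be the index of the additional step, so that $\varphi_b$ is the constant $\pi/Q$. By the definition of $G_{L_b}$, we have $f_{L_b}(bM/n)=c+c'\pi$ with $c,c'\in\QQ$ and $c'\neq0$. Hence $\KK(\mu^{(e)})=\QQ(\pi)$.

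As in Theorem~\ref{thm:univ}, the points of $\EF(\mu^{(e)})$ with coordinates in $\QQ(\pi)$ correspond to those of $Z_{P_{1/e}}$. By Lemmas~\ref{lem:solvable} and~\ref{lem:compact}, the profile $\mu^{(e)}$ is thus solvable if and only if $P(e,X)$ has a zero in $\QQ(\pi)^r$. This property of $e$ is undecidable.
\end{proof}

\section{Complexity of exact envy-free divisions}

In the reductions used for FIXP, the new instance is computed in polynomial time, and each coordinate of the required solution is a rational affine function of one coordinate of a solution of the new instance. We use two known results. First, computing a Nash equilibrium of a three-player game with rational payoffs is FIXP-complete \cite{EY}. Second, computing a simple envy-free division is in FIXP when the values of the parts are computed from the division by programs over $\QQ$, and an empty part is never a best part \cite{FHHH}.

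\begin{proof}[Proof of Theorem~\ref{thm:fixp}]
If $f_i$ is given by the polynomial $P_j$ on $[a_j,a_{j+1}]$, then
$$f_i(x)=\sum_j\Big(P_j\big(\langle x\rangle_{a_j}^{a_{j+1}}\big)-P_j(a_j)\Big).$$
Thus the values of the parts are computed by programs, and the problem is in FIXP.

For the hardness, consider a three-player game with $S$ pure strategies in total and with payoffs in $[0,1]$. We take a variable $z_{is}\in[0,1]$ for each strategy $s$ of each player $i$, and a variable $w_i\in[0,1]$ for each player. Let $U_{is}(z)\in[0,S^2]$ be the bilinear expression of the expected payoff of this strategy, and set $\lambda_i=(S^2+2)w_i-1$. Consider the map $\Phi$ given by
$$z_{is}\mapsto\big\langle z_{is}+U_{is}(z)-\lambda_i\big\rangle_0^1,\qquad
w_i\mapsto\Big\langle w_i+\sum_sz_{is}-1\Big\rangle_0^1.$$
Let $(z,w)$ be a fixed point. If $\sum_sz_{is}>1$, then $w_i=1$ and $\lambda_i>S^2$, so all the $z_{is}$ are $0$. If $\sum_sz_{is}<1$, then $w_i=0$ and $\lambda_i<0$, so all the $z_{is}$ are $1$. Both cases are absurd, and hence $\sum_sz_{is}=1$. Now suppose that $z_{is}>0$. For $s'\neq s$ we have $z_{is'}<1$, and therefore $U_{is}(z)\geq\lambda_i\geq U_{is'}(z)$. Thus $z$ is a Nash equilibrium.

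The map $\Phi$ has a program of polynomial length, with $B=O(S^2)$. We apply Lemma~\ref{lem:program} and Proposition~\ref{prop:cake}, with the quadratic type and $\eta=1/4$. The integer $m$ and the entries of $A$ are bounded by a polynomial in $S$, and so is the number $n$ of players. All the coefficients have polynomial bit length, and the profile is computed in polynomial time. Its densities lie in $[1/2,3/2]$. For every $x\in\EF(\mu)$, the numbers $(nx_{aM}-aM)/\sigma$ associated with the inputs $z_{is}$ form a Nash equilibrium of the game. This is the required reduction.
\end{proof}

\end{document}
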